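# Stochastic recursive quadratic programming with a slow filter and the convex hull of the feasible set

Claude

*Autonomous unpublished manuscript*

Ruszczyński's stochastic recursive quadratic programming method is studied with power-law step coefficients for which the gradient filter is asymptotically slower than the iterates. The constraints are smooth regular equations defining a compact set $X$, subject to a curvature condition which holds whenever $X$ lies on a sphere. The gradient estimates are bounded, Lipschitz, and have a bounded density. It is shown that if every half-space meets $X$ in a connected set, then for every convex quadratic objective the averaged iterates minimize it over the *convex hull* of $X$, with probability one. The connectedness condition is also necessary. For generic objectives of this kind, the iterates converge to the global minimizer if the relaxation is exact, and do not converge otherwise. On spheres, Stiefel manifolds and rotation groups, a small constant step and arithmetic averaging give the error $O(k^{-1/2}\log k)$, which is minimax optimal up to the logarithm.

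## 1. Introduction

Let $F:R^n\to R$ be continuously differentiable and let $h$ map an open subset of $R^n$ to $R^m$, $0<m<n$. We are concerned with the problem

$$\text{minimize } F(x)\quad\text{subject to } x\in X=\{x: h(x)=0\},\tag{1.1}$$

in which only random estimates of $\nabla F$ are available.

The method of Ruszczyński [16] averages these estimates in a filter with gain $\rho_k$, inserts the average into a quadratic subproblem, and moves along its solution with step coefficient $\tau_k$. An earlier method of Gupal [11] required $\rho_k/\tau_k\to\infty$. In [16] convergence to Kuhn-Tucker points is proved when $\rho_k/\tau_k$ is a constant above a threshold which grows with the curvature of the constraints. Later stochastic methods of this type, with or without averaging [4, 8, 18], also aim at Kuhn-Tucker points, and perturbed gradient methods reach second-order points [6, 9]. None of these guarantees excludes a non-global local minimizer.

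We ask what the method computes in the remaining regime $\rho_k/\tau_k\to0$, where the filter cannot follow the gradient. For convex quadratic $F$ it turns out to solve a different problem:

$$\text{minimize } F(x)\quad\text{subject to } x\in\operatorname{co}X .\tag{1.2}$$

Under the regularity, noise, step and curvature assumptions of section 2 we prove the following.

* If every closed half-space meets $X$ in a connected set, the averaged iterates solve (1.2) for every convex quadratic $F$. This condition is Banchoff's *two-piece property* [3]. Without it the conclusion fails even for a linear $F$.
* On such sets, for any convex $F$, the iterates can converge only to a global minimizer. Other local minimizers are avoided even if they satisfy the second-order sufficient conditions. For generic convex quadratic $F$, convergence occurs exactly when (1.1) and (1.2) have equal values.
* For convex quadratic $F$, a small constant $\tau_k$ and $\rho_k=1/(k+1)$, the error in (1.2) on such sets is $O(k^{-1/4}\log k)$. Under a symmetry condition shared by several classical matrix manifolds it is $O(k^{-1/2}\log k)$, and no method has a better exponent. A modified filter input extends these rates to smooth convex $F$.

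The closest earlier work is herding [19] and its interpretation as a conditional gradient method [2]. These, like the one-sample stochastic conditional gradient method [20], which also has exponent $1/2$, minimize a linear function globally over $X$ at each iteration. The inexact herding of [10] assumes an inequality at each iteration instead. Here there is only one linearized step per sample, and we must prove that such steps keep up with the global minimizer, which may jump.

For this we adapt the two-trajectory argument of [12]. Localizing the iterates in a small ball, as is usual, gives the exponent $1/4$. We obtain $1/2$ by comparing trajectories in moving frames. The identity (5.1) for quadratic functions also underlies [1, 2].

Section 2 contains the algorithm and the assumptions, sections 3 and 4 the auxiliary results, and section 5 the main theorems. We write $|\cdot|$ for the Euclidean norm, $F^*$ for the optimal value of (1.2), and "wp1" for "with probability one". The tangent and normal spaces of $X$ at $y$ are $\mathcal T_y$ and $\mathcal N_y$.

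## 2. The slow-filter algorithm and the assumptions

Let $J$ be the Jacobian of $h$, and put $J^+=J^T(JJ^T)^{-1}$, $Q=J^+J$, $P=I-Q$. The subproblem of minimizing $\langle z,d\rangle+\frac12|d|^2$ subject to $h(x)+J(x)d=0$ has the solution

$$d(x,z)=-P(x)z-J^+(x)h(x).$$

Fix $\kappa>0$ and let $X_\kappa=\{x:\max_i|h_i(x)|\le\kappa\}$. Starting from $x^0=\bar x^0\in X_\kappa$ and $z^0=0$, compute

$$z^{k+1}=z^k+\rho_k(\xi^k-z^k),\tag{2.1}$$

$$x^{k+1}=x^k+\tau_kd^k,\qquad d^k=d(x^k,z^{k+1}),\tag{2.2}$$

$$\bar x^{k+1}=\bar x^k+\rho_k(x^k-\bar x^k).\tag{2.3}$$

Formulae (2.1) and (2.2) are the method of [16] with a separate gain sequence. Its safeguard against leaving $X_\kappa$ will never be needed. The averages (2.3) are only recorded.

Our basic assumptions are:

(H1) $h$ is infinitely differentiable, $X_\kappa$ is compact, and $J$ has rank $m$ on $X_\kappa$;

(H2) $\xi^k=\xi(x^k,\theta^k)$ with $\xi$ measurable and $\theta^k$ independent and identically distributed; on $X_\kappa$ one has $\mathbf E\,\xi(x,\theta)=\nabla F(x)$ and $|\xi|\le G$, and $\xi(\cdot,\theta)$ has Lipschitz constant $L$;

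(H3) for each $x\in X_\kappa$ the vector $\xi(x,\theta)$ has a density bounded by $M$;

(H4) $\tau_k=\tau_0(k+1)^{-\alpha}$ and $\rho_k=(k+1)^{-\beta}$, where $0\le\alpha<\beta\le1$ and $0<\tau_0\le\bar\tau$.

The constant $\bar\tau\le1$ depends only on $h,\kappa,G$ and is fixed in sections 3 and 4. Condition (H3) can be enforced by adding an arbitrarily small uniform noise.

The geometric assumptions are:

(H5) the intersection of $X$ with every closed half-space is connected or empty;

(H6) at each $y\in X$ some linear combination of the $\nabla^2h_i(y)$ is positive definite on $\mathcal T_y$.

Condition (H6) holds if $X$ lies on a sphere. The next condition serves only to improve the rate. It is modelled on the homogeneous structure studied in [14].

(H7) There are skew-symmetric operators $\Omega(y,w)$ on $R^n$, smooth in $(y,w)$ and linear in $w\in\mathcal T_y$, such that

$$e^{\Omega(y,w)}X=X,\qquad \Omega(y,w)y=w,\qquad \Omega(y,w)\mathcal N_y\subset\mathcal T_y .$$

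The following sets and their products satisfy (H1), for small $\kappa$, and (H5)–(H7). For them (H5) is classical [5, 17].

* *Stiefel manifolds* $y^Ty=I$ with more rows than columns, including spheres, and *rotation groups*, for which $h$ is restricted to $\det y>0$. With $K=y^Tw$ and $V=w-yK$, take
$$\Omega u=(\tfrac12yKy^T+Vy^T-yV^T)u+\tfrac12uK.$$
A normal vector $yS$, $S=S^T$, is mapped to the tangent vector $\frac12y(KS+SK)+VS$.
* *Symmetric matrices with a prescribed simple spectrum*, defined by fixing the traces of their powers. Take $\Omega u=Ku-uK$, where $K$ is the skew-symmetric solution of $Ky-yK=w$.

Conditions (H5) and (H6) also hold for invertible affine images of these sets and for closed convex hypersurfaces of positive curvature.

Put $p=1$ if (H7) is assumed and $p=3$ otherwise, and define

$$\chi=\frac{\beta-\alpha}{p+1},\qquad \varepsilon_k=(k+1)^{-\chi}\log(k+2).$$

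The letter $C$ stands for constants depending only on $h,\kappa,G,L,M,\tau_0,\alpha,\beta$.

## 3. Properties of the auxiliary linear problems

For $y\in X$ and $z\in R^n$ let $\mu=-J^+(y)^Tz$, and define on $\mathcal T_y$ the operator

$$H(y,z)=P(y)\sum_i\mu_i\nabla^2h_i(y).$$

It depends linearly on the normal part of $z$. For $\nu\in\mathcal N_y$ it is the Hessian of $\langle\nu,\cdot\rangle|_X$ at the critical point $y$. Differentiating $P\nu=\nu+J^T\mu$ and using $Q\,DP\,Q=0$ gives

$$DP(y)[u]\,\nu=H(y,\nu)u,\qquad u\in\mathcal T_y,\ \nu\in\mathcal N_y.\tag{3.1}$$

Define

$$\lambda(y,z)=\max\{0,-\lambda_{\min}H(y,z)\},\qquad \Gamma(x,z)=\max_{u\in X}\langle z,x-u\rangle .$$

LEMMA 1. *Assume* (H1).

(a) *Under* (H5), *if $\nu\in\mathcal N_y$ and $H(y,\nu)\succ0$, then $y$ is the only minimizer of $\langle\nu,\cdot\rangle$ on $X$.*

(b) *Under* (H5) *and* (H6), *$\Gamma(y,\nu)\le C\lambda(y,\nu)$ for all $y\in X$, $\nu\in\mathcal N_y$.*

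(c) *If* (H5) *fails, there are $y\in X$ and $\nu\in\mathcal N_y$ with $H(y,\nu)\succ0$ and $\Gamma(y,\nu)>0$.*

Proof. (a) The point $y$ is isolated in the connected set $\{u\in X:\langle\nu,u\rangle\le\langle\nu,y\rangle\}$, so it is its only element.

(b) By (H6) and compactness there are $\nu_y\in\mathcal N_y$ with $|\nu_y|\le C$ and $H(y,\nu_y)\succeq I$. For $t>\lambda(y,\nu)$ apply (a) to $\nu+t\nu_y$. This gives $\langle\nu,y-u\rangle\le t\langle\nu_y,u-y\rangle\le Ct$ for all $u\in X$.

(c) Suppose $\{u\in X:\langle z,u\rangle\le t\}$ splits into two disjoint nonempty compact sets. Take disjoint compact neighborhoods of them in $X$. For $\nu$ near $z$ the minimum of $\langle\nu,\cdot\rangle$ over each neighborhood is attained in its interior, so there are two local minimizers.

For almost every $\nu$ all critical points are nondegenerate, by Sard's theorem for the map $(y,\nu)\mapsto\nu$ on the normal bundle. For almost every $\nu$ the global minimizer is also unique, since the support function is differentiable almost everywhere. For such $\nu$ one of the two local minimizers has the required properties. ∎

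The next lemma applies the exact penalty function of the linearization method [15] to a linear objective. Let $C_J=\max_{X_\kappa}\|J^+\|$. Along the flow $\dot x=-J^+h$ one has $h(x(t))=e^{-t}h(x(0))$. Hence

$$\operatorname{dist}(x,X)\le C_J|h(x)|,\qquad x\in X_\kappa.\tag{3.2}$$

Put $\Lambda=1+GC_J+C_J^2\max_{X_\kappa}|h|$ and

$$W(x,z)=\Gamma(x,z)+\Lambda|h(x)|.$$

LEMMA 2. *Assume* (H1) *and let $\bar\tau$ be small enough. If $x\in X_\kappa$, $|z|\le G$, $0\le\tau\le\bar\tau$ and $d=d(x,z)$, then $W(x,z)\ge|h(x)|$, $x+\tau d\in X_\kappa$, and*

$$W(x+\tau d,z)\le W(x,z)-\tfrac\tau2\big(|d|^2+|h(x)|\big).$$

Proof. The first assertion follows from (3.2). Since $Jd=-h$,

$$|h(x+\tau d)-(1-\tau)h(x)|\le C\tau^2|d|^2.$$

As $d$ is bounded, this gives the second assertion. Next,

$$\langle z,d\rangle=-|d|^2+|J^+h|^2-\langle z,J^+h\rangle\le-|d|^2+(\Lambda-1)|h|.$$

Thus $W$ changes by at most $-\tau(|d|^2+|h|)+C\Lambda\tau^2|d|^2$. ∎

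Consequently $x^k\in X_\kappa$ and $|z^k|\le G$ for all $k$. Write $W_k=W(x^k,z^{k+1})$. Since $W$ is Lipschitz in $z$, with $C_1=2G\operatorname{diam}X_\kappa$ we have

$$W_{k+1}\le W_k-\tfrac{\tau_k}2\big(|d^k|^2+|h(x^k)|\big)+C_1\rho_k.\tag{3.3}$$

## 4. Some properties of the filter and of the iterates

Since $\rho_0=1$, the filter turns a sequence $\{a_i\}$ into the convex combinations $\sum_{i\le k}\omega_{ki}a_i$, where $\omega_{ki}=\rho_i\prod_{j=i+1}^k(1-\rho_j)$. Let

$$\zeta^{k+1}=\sum_{i\le k}\omega_{ki}(\xi^i-\mathbf E_i\xi^i),$$

where $\mathbf E_i$ is the expectation given the samples preceding iteration $i$.

LEMMA 3. *Assume* (H1)–(H4). *The filter preserves limits, $\sum_{i\le k}\omega_{ki}\varepsilon_i\le C\varepsilon_k$, and $\mathbf P\{|\zeta^{k+1}|>C\varepsilon_k\}\le Ck^{-2}$.*

Proof. Because $1/\rho_i-1\le1/\rho_{i-1}$, the weights are nondecreasing in $i$. In particular $\omega_{ki}\le\rho_k\to0$, so limits are preserved. By Chebyshev's sum inequality, the weighted mean of $(i+1)^{-\chi}$ is at most its arithmetic mean, which gives the second assertion. The third follows from Azuma's inequality, applied to each coordinate, since $\sum_i\omega_{ki}^2\le\rho_k$ and $\chi\le\beta/2$. ∎

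We now introduce moving frames. For nearby $y,y'\in X$ we need orthogonal matrices $R=R(y',y)$, smooth in $(y',y)$, such that

$$R(y,y)=I,\qquad R\,\mathcal T_y=\mathcal T_{y'},\qquad Q(y)(R-I)Q(y)=O(|y'-y|^2).\tag{4.1}$$

In general we take $R=U(U^TU)^{-1/2}$ with $U=P(y')P(y)+Q(y')Q(y)$, as in [13]. The matrix $U^TU=I-(P(y')-P(y))^2$ commutes with $P(y)$, and $Q(y)UQ(y)=Q(y)U^TUQ(y)$. This gives (4.1).

Under (H7) we take instead $R=e^{\Omega(y,w)}$, where $w$ is the small solution of $e^{\Omega(y,w)}y=y'$ given by the inverse function theorem. Then (4.1) holds because $Q\Omega Q=0$, and in addition $RX=X$ and $Ry=y'$.

A *frame* is a pair $\phi=(y,O)$, where $y\in X$ and $O$ is an orthogonal matrix mapping $R^{n-m}\times\{0\}$ onto $\mathcal T_y$. The frames form a compact submanifold of a Euclidean space. Fix $r>0$ so that the closed $2r$-neighborhood of $X$ lies in $X_\kappa$ and has a smooth nearest-point projection. If $x$ is within distance $r$ of $X$, with nearest point $y$, write

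$$x=y+O(0,q),\qquad z=O(w,\nu),\qquad s=(w,q).$$

Let $H(\phi,\nu)$ be the matrix of $H(y,z)$ in the frame $\phi$.

After a step to $x^+=x+\tau d(x,z)$, with nearest point $y^+$, we use the frame $\phi^+=(y^+,R(y^+,y)O)$. We take $\bar\tau$ so small that this is defined and that $\bar\tau\|H(y,z)\|\le1$ for $|z|\le G$.

LEMMA 4. *Assume* (H1). *A step with fixed $z$ has the form*

$$\begin{aligned}\phi^+&=\phi+\tau[1], & w^+&=w+\tau\big(-H(\phi,\nu)w+Bq+[2]\big),\\ \nu^+&=\nu+\tau[2], & q^+&=(1-\tau)q+\tau[2].\end{aligned}\tag{4.2}$$

*Here $B=B(\phi,\nu,\tau)$ is smooth, and $[j]$ denotes a homogeneous polynomial of degree $j$ in $s$ whose coefficients are smooth functions of $(\phi,w,\nu,q,\tau)$. Under* (H7) *one also has $H(\phi^+,\cdot)=H(\phi,\cdot)$.*

Proof. The increments are smooth and vanish if $\tau=0$ or $s=0$. By Taylor's formula with integral remainder it is enough to find their linear parts in $s$. Write $P,Q$ for $P(y),Q(y)$.

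We have $d=O(|s|)$, $R-I=O(\tau|s|)$ and $y^+-y=\tau Pd+O(\tau|s|^2)$. Moreover,

$$QP(x)z=(Q-Q(x))P(x)z=O(|s|^2),\qquad J^+(x)h(x)=x-y+O(|q|^2).$$

Hence $x^+-y^+=(1-\tau)(x-y)+O(\tau|s|^2)$, which gives the formula for $q^+$.

The increment of $\nu$ represents the vector $Q(R^T-I)Qz+Q(R^T-I)Pz$. By (4.1) this is $O(\tau|s|^2)$.

Finally, $w^+$ represents $R^TP(y^+)z$ in the old frame. For $q=0$, by (3.1), this equals $Pz-\tau H(y,z)Pz+O(\tau|s|^2)$. The part linear in $q$ defines $B$.

Under (H7), $R$ is a symmetry of $X$, so (3.1) gives $H(Ry,Rz)=RH(y,z)R^T$. ∎

For a block of iterations $k\le i<l$ put

$$T=\sum\tau_i,\qquad S=\sum\rho_i,\qquad \Sigma=\sum\tau_i\big(|d^i|^2+|h(x^i)|\big).$$

The following lemma is the main step. It says that a block on which the method moves little almost always ends near the *global* minimum value of the current linear function.

LEMMA 5. *Assume* (H1)–(H6). *There exist $c\in(0,1]$ and $C$ such that, for every block with $k\ge2$, $T\ge1$ and $S\le cT^{-p}$,*

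$$\mathbf P\Big\{\Sigma\le cT^{-p}\ \text{ and }\ W_l>\frac{C\log k}{T}\Big\}\le Ck^{-3}.$$

Proof. Call a run *quiet* if $\Sigma\le cT^{-p}$. The constants $C$ below do not depend on $c$.

*Part 1. One quiet run.* The path has length at most $\sqrt{T\Sigma}\le\sqrt c$, and $|h|\le c$ at one of its points. For small $c$ it therefore stays within distance $r$ of $X$. Choose a frame $\phi^k$ at the point $y^k$ nearest to $x^k$ and transport it as above. Let $(\phi^i,w^i,\nu^i,q^i)$ represent $(x^i,z^{i+1})$.

These variables obey (4.2), with a filter term added to $(w,\nu)$. For fixed $\theta^{i+1}$ this term is bounded by $C\rho_i$ and is Lipschitz in the variables with constant $C\rho_i$.

Since $|q^i|\le C|h(x^i)|$ and $|w^i|\le|d^i|+C|q^i|$, we have

$$\sum\tau_i\big(|s^i|^2+|q^i|\big)\le CcT^{-p},\qquad \sum\tau_i|s^i|\le C\sqrt c\;T^{(1-p)/2}.\tag{4.3}$$

Let $\bar\nu$ be the normal coordinate of $z^k$ in the frame $\phi^k$, and put $\bar H=H(\phi^k,\bar\nu)$ and $\lambda=\lambda(y^k,z^k)$. These quantities are known before $\theta^k$ is drawn. By (4.2) and (4.3), $|\nu^i-\bar\nu|\le CcT^{-p}$. If $p=3$, then also $|\phi^i-\phi^k|\le C\sqrt c/T$. If $p=1$, then $H(\phi^i,\cdot)=H(\phi^k,\cdot)$. In both cases

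$$\|H(\phi^i,\nu^i)-\bar H\|\le C\sqrt c/T.\tag{4.4}$$

At some index $i$ of the block, $|d^i|^2+|h(x^i)|\le\Sigma/T\le T^{-2}$, and so $|s^i|\le C/T$. Lemma 1(b), (4.4) and the Lipschitz continuity of $W$ give $W_i\le C(\lambda+1/T)$. By (3.3),

$$W_l\le C(\lambda+1/T).\tag{4.5}$$

*Part 2. Two quiet runs.* Suppose $\lambda>0$ and let $\bar Hv=-\lambda v$, $|v|=1$. Fix all $\theta^i$ with $i\ne k$, and regard the run as a function of the value of $\xi^k$ in the ball of radius $G$.

Consider two quiet runs whose values of $\xi^k$ differ by $tO^k(v,0)$, $t>0$. Mark the second run by a tilde and denote differences by $\Delta$. Initially $\Delta w^k=\rho_ktv$ and the other differences vanish. With $K=1+\max\|B\|$ put

$$\pi_i=\rho_kt\prod_{j=k}^{i-1}(1+\tau_j\lambda),\qquad u_i=|\Delta w^i-\pi_iv|+|\Delta\nu^i|+K|\Delta q^i|,\qquad \sigma_i=|s^i|+|\tilde s^i|.$$

We show by induction that $u_i\le\pi_i/2$ for $k\le i\le l$. We have $u_k=0$. Suppose the bound holds up to $i<l$, and let $k\le j\le i$. From (4.2),

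$$|\Delta\phi^{j+1}|\le(1+C\tau_j\sigma_j)|\Delta\phi^j|+C\tau_j\pi_j .$$

Since $\sum\tau_j\sigma_j\le C$, it follows that $|\Delta\phi^j|\le CT\pi_j$. Therefore, at step $j$,

$$|\Delta[2]|\le C(\sigma_j+T\sigma_j^2)\pi_j,\qquad |\Delta(Bq)|\le K|\Delta q^j|+CT|\tilde q^j|\pi_j,$$

and the filter terms differ by at most $CT\rho_j\pi_j$.

Next, $\Delta(Hw)-\bar H\Delta w=(H-\bar H)\Delta w+(\Delta H)\tilde w$. If $p=3$, then $\|\Delta H\|\le CT\pi_j$. If $p=1$, the frames do not affect $H$, so $\|\Delta H\|\le C|\Delta\nu^j|\le C\pi_j$. With (4.4) this gives

$$|\Delta(Hw)-\bar H\Delta w^j|\le C\big(\sqrt c/T+T^{(p-1)/2}\sigma_j\big)\pi_j.$$

We have $\|I-\tau_j\bar H\|=1+\tau_j\lambda$ and $(I-\tau_j\bar H)\pi_jv=\pi_{j+1}v$. The term $\tau_jK|\Delta q^j|$ is absorbed by the factor $1-\tau_j$ in the equation for $q$. Hence

$$u_{j+1}\le(1+\tau_j\lambda)u_j+C\pi_je_j,$$

where

$$e_j=\tau_j\big(\sqrt c/T+T^{(p-1)/2}\sigma_j+T\sigma_j^2+T|\tilde q^j|\big)+T\rho_j .$$

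By (4.3) and $S\le cT^{-p}$ we have $\sum e_j\le C\sqrt c$. Dividing by $\pi_{j+1}$ and summing gives $u_{i+1}\le C\sqrt c\,\pi_{i+1}$. We fix $c$ so that $C\sqrt c\le1/2$, which completes the induction.

It follows that $\pi_l/2\le|\Delta w^l|\le2G$. Since $\tau_j\lambda\le1$, we have $1+\tau_j\lambda\ge e^{\tau_j\lambda/2}$, and so

$$t\le4G\rho_k^{-1}e^{-\lambda T/2}.\tag{4.6}$$

*Part 3. The probability.* Suppose $\lambda T\ge8\log k$. By (4.6), the values of $\xi^k$ giving a quiet run meet each line parallel to $O^k(v,0)$ in a set of diameter at most $Ck^{-3}$. They lie in the ball of radius $G$, so their volume is at most $Ck^{-3}$.

By (H3), independence and Fubini's theorem, the probability that the run is quiet and $\lambda T\ge8\log k$ is at most $Ck^{-3}$. On every other quiet run, (4.5) gives $W_l\le C\log k/T$. ∎

## 5. Convergence analysis

We first show that $x^k$ asymptotically minimizes $\langle z^{k+1},\cdot\rangle$ over all of $X$. This requires neither convexity of $F$ nor uniqueness of the minimizer.

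THEOREM 1. *Assume* (H1)–(H6). *Then $\mathbf P\{W_k>C\varepsilon_k\}\le Ck^{-2}$ for $k\ge1$. In particular $\mathbf EW_k\le C\varepsilon_k$, and $W_k=O(\varepsilon_k)$ wp1.*

Proof. It suffices to consider large $k$. Let $\bar W$ be the maximum of $W$ for $x\in X_\kappa$, $|z|\le G$, and fix $\eta>0$ with $\log(1/(2\eta))>\bar W$.

Going backwards from $k$, place in $[\eta k,k]$ as many adjacent blocks of $\lceil\vartheta k^\chi/\tau_k\rceil$ iterations as possible, with $\vartheta>0$ to be chosen. The block length is $o(k)$, because $\chi+\alpha<1$. For large $k$ each block satisfies

$$1\le\vartheta k^\chi\le T\le C\vartheta k^\chi,\qquad S\le Ck^{-(p+1)\chi}\,T\le C\vartheta^{p+1}T^{-p},$$

with $C$ independent of $\vartheta$. Fix $\vartheta$ so that $(C_1+1)S\le cT^{-p}/2$.

By Lemma 5 and (3.3), outside an event of probability $Ck^{-2}$ every block either ends with $W\le C\varepsilon_k$ or decreases $W$ by at least its own $S$. For large $k$ the sum of these numbers $S$ is at least

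$$\sum_{2\eta k\le i<k}\frac1{i+1}>\bar W.$$

Since $W\ge0$, some block ends with $W\le C\varepsilon_k$. Every block after the last such one decreases $W$, so $W_k\le C\varepsilon_k$. The other assertions follow from $W_k\le\bar W$ and the Borel-Cantelli lemma. ∎

COROLLARY 1. *Assume* (H1)–(H6) *and let $F$ be convex. Then wp1 either $\{x^k\}$ does not converge, or its limit is a global solution of both* (1.1) *and* (1.2). *If $F^*<\min_XF$, then wp1 $\{x^k\}$ does not converge.*

Proof. If $x^k\to x$, then $z^k\to\nabla F(x)$ by Lemma 3, and $W(x,\nabla F(x))=0$ by Theorem 1. Thus $x\in X$ and $\langle\nabla F(x),u-x\rangle\ge0$ for all $u\in\operatorname{co}X$. ∎

We come to the main result.

THEOREM 2. *Assume* (H1)–(H6) *and let $F(x)=\frac12\langle Ax,x\rangle+\langle b,x\rangle$ with $A\succeq0$. Then:*

1° *the error $|F(\bar x^k)-F^*|+\operatorname{dist}(\bar x^k,\operatorname{co}X)$ is $O(\varepsilon_k)$ wp1, and its expectation is at most $C\varepsilon_k$;*

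2° *if* (1.2) *has a solution $x^*\in X$ at which $H(x^*,\nabla F(x^*))$ is nonsingular, then $x^k\to x^*$ wp1;*

3° *for each $A$ and almost every $b$, any solution of* (1.2) *lying in $X$ has this nonsingularity property.*

*For $\alpha=0$ and $\beta=1$ the rate in* 1° *is $k^{-1/4}\log k$, and under* (H7) *it is $k^{-1/2}\log k$.*

Proof. 1° Since $\nabla F$ is affine,

$$z^{k+1}=\nabla F(\bar x^{k+1})+\zeta^{k+1}.\tag{5.1}$$

Let $x^*$ solve (1.2). By (2.3), $(1-\rho_k)(\bar x^{k+1}-\bar x^k)=\rho_k(x^k-\bar x^{k+1})$. Also $\langle z^{k+1},x^k-x^*\rangle\le W_k$. Using convexity twice, we get

$$\begin{aligned}(1-\rho_k)\big(F(\bar x^{k+1})-F(\bar x^k)\big)&\le\rho_k\langle\nabla F(\bar x^{k+1}),x^k-\bar x^{k+1}\rangle\\&\le\rho_k\big(W_k+C|\zeta^{k+1}|+F^*-F(\bar x^{k+1})\big).\end{aligned}$$

Rearranging and iterating gives

$$F(\bar x^{k+1})-F^*\le\sum_{i\le k}\omega_{ki}\big(W_i+C|\zeta^{i+1}|\big).$$

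By (3.2) and Lemma 2, $\operatorname{dist}(\bar x^{k+1},\operatorname{co}X)\le C_J\sum_{i\le k}\omega_{ki}W_i$. By convexity and the optimality of $x^*$,

$$F(\bar x^{k+1})-F^*\ge\langle\nabla F(x^*),\bar x^{k+1}-x^*\rangle\ge-G\operatorname{dist}(\bar x^{k+1},\operatorname{co}X).$$

Theorem 1 and Lemma 3 now give 1°.

2° Put $z^*=\nabla F(x^*)$. The point $x^*$ minimizes $\langle z^*,\cdot\rangle$ on $X$, so $z^*$ is normal and the nonsingular operator $H(x^*,z^*)$ is positive definite. By Lemma 1(a), $x^*$ is the only minimizer of $\langle z^*,\cdot\rangle$ on $X$, hence on $\operatorname{co}X$. By convexity it is the only solution of (1.2).

Thus $\bar x^k\to x^*$ by 1°, and $z^k\to z^*$ by (5.1). By Theorem 1, every accumulation point $x$ of $\{x^k\}$ satisfies $W(x,z^*)=0$, and so $x=x^*$.

3° By (H6), $\det H(y,\cdot)$ is a nonzero polynomial on $\mathcal N_y$. The pairs $(y,\nu)$ with singular $H$ therefore form a null subset of the $n$-dimensional normal bundle. The exceptional vectors $b$ lie in its image under the smooth map $(y,\nu)\mapsto\nu-Ay$, which is also null. ∎

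For example, let $X$ be the unit circle and $F(x)=x_2^2+x_1/2$. The point $(1,0)$ is a local minimizer satisfying the second-order sufficient conditions. By 2° the method converges wp1 to the global minimizer $(-1,0)$, even if it starts at $(1,0)$ and the noise is arbitrarily small.

In 1° the quadratic form of $F$ was needed only for (5.1). For other objectives this identity can be restored by the recursive estimator of [7, 20], which uses each sample at two points.

COROLLARY 2. *Assume* (H1), (H5), (H6) *and let $F$ be convex. Suppose that on a neighborhood of $\operatorname{co}X_\kappa$ the estimates $\xi(\cdot,\theta)$ are unbiased and uniformly bounded, together with their first two derivatives. In* (2.1) *use*

$$\xi^k=\xi(\bar x^k,\theta^k)+\rho_k^{-1}\big(\xi(\bar x^{k+1},\theta^k)-\xi(\bar x^k,\theta^k)\big)+\upsilon^k,$$

*where the samples $\theta^k$ and the vectors $\upsilon^k$ are independent, and $\upsilon^k$ is uniform in a fixed ball about zero. If* (H4) *holds with $G$ a bound for this input, then assertion* 1° *remains true, with $C$ depending also on these bounds and on the ball.*

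Proof. The middle term equals

$$\int_0^1D\xi\big(\bar x^k+t\rho_k(x^k-\bar x^k),\theta^k\big)(x^k-\bar x^k)\,dt.$$

So the input is uniformly bounded and uniformly Lipschitz in $(x^k,\bar x^k)$, and it has a bounded conditional density. In Part 2 of Lemma 5 we have $|\Delta\bar x^{j+1}|\le\max_{i\le j}|\Delta x^i|\le CT\pi_j$, so the estimate of the filter terms is unchanged. Hence Theorem 1 holds. Finally, $\rho_k\mathbf E_k\xi^k=\nabla F(\bar x^{k+1})-(1-\rho_k)\nabla F(\bar x^k)$, which gives (5.1) by induction. ∎

It remains to show that (H5) cannot be dropped and that the exponent $1/2$ cannot be improved. The second fact is Le Cam's standard two-point bound, checked for our class of noises.

THEOREM 3. *Assume* (H1).

1° *If* (H5) *fails, there are a linear $F$, estimates satisfying* (H2) *and* (H3), *and $x^0\in X$ such that $\inf_kF(\bar x^k)>F^*$ on every path, for all steps* (H4) *with sufficiently small $\tau_0$.*

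2° *There are $G,L,M$ and $c_0>0$ with the following property. For every $k\ge1$ and every method producing a point $u$ from $k$ gradient estimates, some linear $F$ with estimates satisfying* (H2) *and* (H3) *gives $\mathbf E|F(u)-F^*|\ge c_0k^{-1/2}$.*

Proof. 1° Take $y,\nu$ from Lemma 1(c), with $|\nu|=1$. Let $F=\langle\nu,\cdot\rangle$, $x^0=y$, $G=2$, and $\xi=\nu+\theta$ with $\theta$ uniform in the ball of radius $\delta\le1$ about zero. Then $|z^{k+1}-\nu|\le\delta$ for all $k$.

Put $V=W(\cdot,\nu)$. By (3.2), $V(x)$ is at least $|h(x)|$ plus the value of $V$ at the nearest point of $X$. So $y$ is a strict local minimizer of $V$ in $R^n$. It is also an isolated zero of $d(\cdot,\nu)$. Choose $\gamma\in(0,\Gamma(y,\nu))$ so that both properties hold in the closed ball of radius $2\gamma$ about $y$. Let $V_0>V(y)$ be the minimum of $V$ on $\{\gamma\le|x-y|\le2\gamma\}$.

Take $\tau_0$ so small that all steps are shorter than $\gamma$. Suppose $|x^k-y|<\gamma$ and $V(x^k)<V_0$. If $|d^k|\ge2\delta$, Lemma 2 gives

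$$V(x^{k+1})-V(x^k)\le-\tfrac12\tau_k|d^k|^2+\tau_k\delta|d^k|\le0.$$

Otherwise $|d(x^k,\nu)|\le3\delta$, and for small $\delta$ both $x^k$ and $x^{k+1}$ are so close to $y$ that $V(x^{k+1})<V_0$. In either case $V(x^{k+1})<V_0$, and hence $|x^{k+1}-y|<\gamma$. By induction, $F(\bar x^k)-F^*\ge\Gamma(y,\nu)-\gamma>0$ for all $k$.

2° Let $X$ have width $D>0$ in a unit direction $e$, and put $F_\pm=\pm\delta\langle e,\cdot\rangle$ with $\delta\le1$. Use additive noise with a density $\psi^2$, where $\psi\ge0$ is smooth and compactly supported. The two laws of one observation have squared Hellinger distance $O(\delta^2)$. If $\delta$ is a small multiple of $k^{-1/2}$, the laws of $k$ observations are therefore within $1/2$ in total variation. For every $u$,

$$|F_+(u)-F_+^*|+|F_-(u)-F_-^*|\ge-F_+^*-F_-^*=\delta D.$$

So the two expected errors add up to at least $\delta D/2$. ∎

## 6. Conclusions

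The lower bound on the filter gain in [16] makes the method a local descent method for (1.1). Under our assumptions, with $\rho_k/\tau_k\to0$ the same recursion solves the relaxation (1.2) for all convex quadratic objectives precisely when $X$ has the two-piece property. When the relaxation is not exact, the iterates keep moving, and their averages approach its solution set. Only constraint values and Jacobians are used, with no projection or linear minimization over $X$.

The constants depend on the dimension and have not been estimated, so no computational advantage is claimed on sets where linear minimization is cheap. The proofs do not cover inequality constraints, for which $d(x,z)$ is not smooth, or a small constant ratio $\rho_k/\tau_k$. We also do not know whether the exponent $1/2$ holds without (H7).
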